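# Data-Driven Kalman Filtering for Unknown Linear Systems with Optimal State Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many state samples are needed to learn the Kalman filter of an unknown linear system of order $n$, given a prior input-output trajectory along which the state was recorded $N$ times. For this problem, Duan, Liu, Xing, and Johansson bounded the gap to the Kalman error covariance $P$ by $\mathcal O(1/\sqrt N)$, with a system-dependent constant. We propose a smoother-calibrated Kalman filter (SCKF) whose gap is $\mathcal O(1/N)$ for every sampling schedule. If the state is sampled slowly enough and the online signals are no larger than the prior ones, then $N\ge16(n+\log(3/\delta))$ samples give a gap of at most $26(n+\log(3/\delta))P/N$ with probability $1-\delta$, however ill-conditioned the system is. Under a generic rank condition, $P$ can be replaced by the smaller smoothing error covariance. In the slow-sampling limit, we then find the exact distribution of the gap and the best asymptotic constant that any filter can achieve. A one-step refinement of the SCKF attains this constant.

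## 1 Introduction

The Kalman filter is the optimal state estimator of a linear Gaussian system, but it can be built only from a model [2]. Without a model it has to be learned from data, and the data are not equally cheap. Inputs and outputs are logged automatically, whereas one sample of the physical state may require a laboratory analysis.

Existing results fall into two groups. *Learning from inputs and outputs* determines the filter up to a change of coordinates. Tsiamis et al. [3] proved that, in suitable coordinates, a filter learned from $T$ outputs is within root-mean-square distance $\tilde{\mathcal O}(1/\sqrt T)$ of the Kalman filter. Polylogarithmic regret for output prediction was obtained in [4]. Kutoyants [5] constructed asymptotically efficient adaptive filters for scalar models whose unknown parameters are identifiable from the outputs.

*Learning with state samples* aims at the physical state. Ye et al. [6] showed that outputs alone do not suffice for this purpose, and obtained regret $\tilde{\mathcal O}(\sqrt T)$ with a limited number of state queries. Duan et al. [1] introduced the setting of this paper and designed a robust data-driven Kalman filter (RDKF). Their main result [1, Theorem 3] is the high-probability bound

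$$\|P_{e,\infty}-P\|\le\mathcal O(1/\sqrt N)$$

for its steady-state error covariance $P_{e,\infty}$. Later, Duan et al. [7] bounded the mean distance between a data-driven moving horizon estimator and its model-based counterpart by $\mathcal O(1/\sqrt N)$. Related practical methods include expectation maximization for irregularly sampled variables [8] and the regression of a target signal on filtered or smoothed latent states [9, 10].

The covariance gap is the mean-square distance to the Kalman estimate, so [3] and [7] already suggest the exponent $1/N$. They do not determine how many state samples are needed. The estimators in [1, 7] use only a short window after each state sample and invert an estimated observability matrix, and their constants deteriorate with its conditioning. To our knowledge, neither a state sample complexity free of such constants nor the optimal constant has been established.

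This paper separates the two sources of information. The input-output trajectory identifies the filter in arbitrary coordinates, and the state samples only calibrate those coordinates. The contributions are the following.

1. The SCKF needs no knowledge of the process noise covariance. It is feasible for every sampling schedule, and also for unstable systems whose data are collected under stabilizing output feedback (**Theorem 1**).

2. Its gap is $\mathcal O(\log(1/\delta)/N)$. Under slow sampling, the relative gap is bounded in terms of $(n+\log(1/\delta))/N$ with a numerical constant (**Theorem 2**).

3. For fixed $N$, the slow-sampling limit of the gap has an explicit distribution. Under strong excitation and unknown process noise covariance, no filter can save more than $n$ state samples over the SCKF (**Theorem 3**).

4. The exact local minimax limit of $N(P_{e,\infty}-P)$ under slow sampling is determined and attained, both in the model of [1] and when the process noise covariance is unknown (**Theorem 4** and **Corollary 1**).

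Section 2 states the problem and Section 3 describes the filter. Sections 4 and 5 treat its feasibility and its performance. Section 6 gives two examples, Section 7 concludes, and Section 8 contains the proofs.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ denotes the pseudoinverse. The symbol $\preceq$ denotes the semidefinite order, and $\Rightarrow$ denotes convergence in distribution. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letter $c$ stands for positive constants that may change from line to line. They may depend on the system and on the quantities in Assumptions 2 and 3, but not on the sample sizes, the sampling instants, or the confidence level.

## 2 Problem Formulation

### 2.1 System Model

Consider the system

$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $y_k\in\mathbb R^p$. The noise vectors $\omega_k\sim\mathcal N(0,Q)$ and $\nu_k\sim\mathcal N(0,R)$ are all independent, with $Q,R\succ0$. The matrices $A,B,C$ are unknown, while $n$ and $R$ are known. We treat two models, one with $Q$ known as in [1] and one with $Q$ unknown, and write $\theta=(A,B,C,Q)$.

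**Assumption 1.** The pair $(C,A)$ is observable.

The steady-state Kalman filter is determined by

$$\bar P=APA^\top+Q,\quad \Sigma=C\bar PC^\top+R,\quad K=\bar PC^\top\Sigma^{-1},\quad P=\bar P-K\Sigma K^\top.\tag{2}$$

These equations imply $PC^\top=KR$. The matrices $\Phi=(I-KC)A$ and $A_c=A(I-KC)$ are Schur stable [2]. Define

$$\Lambda=\sum_{j\ge0}(A_c^\top)^jC^\top\Sigma^{-1}CA_c^j,\qquad \Omega=A^\top\Lambda A,\qquad P_s=P-P\Omega P.\tag{3}$$

Assumption 1 gives $\Lambda\succ0$. The matrix $P_s\preceq P$ is the error covariance of the steady-state smoother.

### 2.2 Data Collection

The prior data $\mathcal D$ consist of $(u_k,y_k)$ for $0\le k\le T$ and the states $x_{k_1},\dots,x_{k_N}$. The instants $0=k_0<k_1<\dots<k_N<k_{N+1}=T$ are fixed in advance. Their smallest spacing is

$$L=\min_{0\le i\le N}(k_{i+1}-k_i)\ge1,$$

so that $T\ge NL$.

**Assumption 2.** The prior input is $u_k=Fy_k+r_k$, where the vectors $r_k\sim\mathcal N(0,\Psi)$ are independent of each other and of the noise. The matrices $F$ and $\Psi\succ0$ are known, $A_F=A+BFC$ is Schur stable, and the trajectory is stationary with state covariance $\Pi$.

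Fix $\rho<1$ larger than the spectral radii of $A_F$ and $\Phi$. Along the prior trajectory, the Kalman estimate has covariance $\Pi-P$. Let $d=\operatorname{rank}(\Pi-P)$.

**Remark 1.** The experiment of [1] is the case $F=0$, once the states at the two ends of the record are discarded. The analysis there assumes widely spaced samples and treats the segments as independent. Here the dependence between samples is part of the analysis.

### 2.3 Problem Statement

**Assumption 3.** The online trajectory of (1) is independent of $\mathcal D$, and its initial state is Gaussian and independent of the noise. Its input $u_k$ is a function of $y_0,\dots,y_k$ and of an independent exogenous signal. Moreover, $\sup_k\mathbb E\{\|x_k\|^2+\|u_k\|^2\}<\infty$.

The bound on the state is [1, Assumption 5]. The bound on the input, also assumed in [7], follows from it when $B$ has full column rank. We call the online trajectory *matched* if it is an independent copy of the process in Assumption 2.

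Let $\alpha\ge1$ be the least number such that every limit point of the online second moment of the steady-state Kalman estimate is at most $\alpha(\Pi-P)$. This number is finite (Appendix 8.5), and it equals one in the matched case.

**Problem:** Construct an estimate $\hat x_k$ from $\mathcal D$ and the online inputs and outputs up to time $k$, so that

$$P_{e,k}=\mathbb E\{(\hat x_k-x_k)(\hat x_k-x_k)^\top\mid\mathcal D\}$$

is as close to $P$ as possible for large $k$. Below, $P_{e,\infty}$ denotes any limit point of $P_{e,k}$.

## 3 SCKF Design

The design rests on the following consequence of the Bryson–Frazier form of the smoother [2].

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let the columns of $S\in\mathbb R^{n\times d}$ be a basis of the range of $\Pi-P$. There is a unique $\vartheta=(A_0,B_0,C_0,K_0,\Sigma)$ with*

$$AS=SA_0,\quad B=SB_0,\quad CS=C_0,\quad K=SK_0.\tag{4}$$

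*Let $z_k$ and $\mu_k$ be the stationary solutions of the stable recursions*

$$z_{k+1}=A_0z_k+B_0u_k+K_0e_{k+1},\qquad e_{k+1}=y_{k+1}-C_0(A_0z_k+B_0u_k),\tag{5}$$

$$\mu_k=(A_0-A_0K_0C_0)^\top\mu_{k+1}+C_0^\top\Sigma^{-1}e_{k+1}.\tag{6}$$

*Then $Sz_k$ is the Kalman estimate, and for some matrix $D$,*

$$x_k=Sz_k+D\mu_k+\xi_k.\tag{7}$$

*For each $k$, the vectors $z_k,\mu_k,\xi_k$ are independent and Gaussian. Their covariances $Z,\Lambda_0,V$ are positive definite and satisfy*

$$SZS^\top=\Pi-P,\qquad\Lambda_0=S^\top\Lambda S,\qquad P_s\preceq V\preceq P.$$

*If $d=n$, which holds whenever $(A,B)$ is controllable, then $DS^\top=PA^\top$ and $V=P_s$. In this case the process $\xi$ is independent of the whole input-output process, and*

$$\mathbb E\{\xi_{k+j}\xi_k^\top\}=P_sP^{-1}\Phi^jP,\qquad j\ge0.\tag{8}$$

See Appendix 8.1 for the proof. Equation (7) is a linear regression for $S$. The regressor $\mu_k$ depends on future outputs and is never used online. Including it offline lowers the regression noise from $P$ to $V$.

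**Algorithm 1 (SCKF).**

*Input:* $\mathcal D$ and a threshold $\tau>0$. *Output:* $\hat x_k$, $k\ge0$.

1. Put $\bar y_k=y_k-RF^\top\Psi^{-1}r_k$. For $0\le j<2n$, let $\hat M_j$ be the average of $y_{k+j}[r_{k-1}^\top\Psi^{-1},\ \bar y_k^\top]$ over $1\le k\le T-2n+1$, with $[0,\ R]$ subtracted when $j=0$. Form
$$\hat H=[\hat M_{i+j}]_{i,j=0}^{n-1},\qquad\hat H^+=[\hat M_{i+j+1}]_{i,j=0}^{n-1}.$$
Let $\hat U$ contain the left singular vectors of $\hat H$ with singular values above $\tau$. Let $\hat C$ be the first $p$ rows of $\hat U$, and let $[\hat B,\hat G]$ be the first $m+p$ columns of $\hat U^\top\hat H$. Set
$$\hat A_F=\hat U^\top\hat H^+(\hat U^\top\hat H)^\dagger,\qquad\hat A=\hat A_F-\hat BF\hat C.$$

2. For symmetric $X$, put
$$\Sigma_X=\tfrac12(\hat C\hat G+\hat G^\top\hat C^\top)+R-\hat CX\hat C^\top,\qquad J_X=\big(\hat A_F(\hat G-X\hat C^\top)+\hat BFR\big)\Sigma_X^{-1}.$$
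Find the solution of the Riccati equation
$$X=\hat A_FX\hat A_F^\top+\hat B\Psi\hat B^\top+J_X\Sigma_XJ_X^\top\tag{9}$$
for which $\hat A_F-J_X\hat C$ is Schur stable. Set $\hat K=(\hat G-X\hat C^\top)\Sigma_X^{-1}$ and $\hat\vartheta=(\hat A,\hat B,\hat C,\hat K,\Sigma_X)$.

3. Run (5) and (6) on the prior data with $\hat\vartheta$ in place of $\vartheta$, starting from $\hat z_0=0$ and $\hat\mu_T=0$. Let $(\hat S,\hat D)$ minimize
$$\sum_{i=1}^N\|x_{k_i}-\hat S\hat z_{k_i}-\hat D\hat\mu_{k_i}\|^2.$$

4. Run (5) on the online data with $\hat\vartheta$, starting from $\hat z_0=0$, and return $\hat x_k=\hat S\hat z_k$.

If a step is undefined, the algorithm returns zero. Steps 1 and 2 adapt the realization methods of Ho and Kalman [11] and Faurre [12]. No step uses $Q$.

When $d=n$, the estimate can be refined, because the entries of $\beta=(S,D,V)$ are not free. Regard $\Lambda_0$ as a function of $\vartheta$, namely the solution of the Lyapunov equation associated with (6). Put $A_\beta=SA_0S^{-1}$ and $P_\beta=V+D\Lambda_0D^\top$. By (2) and Lemma 1, the true parameters are a zero of

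$$f(\beta,\vartheta)=\Big(DS^\top-P_\beta A_\beta^\top,\ \ P_\beta S^{-\top}C_0^\top-SK_0R,\ \ P_\beta+SK_0\Sigma K_0^\top S^\top-A_\beta P_\beta A_\beta^\top-Q\Big).\tag{10}$$

The third component is omitted when $Q$ is unknown. The Fisher information of one sample of (7) is the quadratic form

$$\mathcal F(\dot S,\dot D,\dot V)=\operatorname{tr}\big[V^{-1}(\dot SZ\dot S^\top+\dot D\Lambda_0\dot D^\top)\big]+\tfrac12\operatorname{tr}\big[(V^{-1}\dot V)^2\big].\tag{11}$$

Let $\hat V$ be the sample second moment of the residuals in Step 3, and let $\hat\beta=(\hat S,\hat D,\hat V)$. Let $\hat{\mathcal F}$ be (11) with the sample second moments from Step 3 in place of $V,Z,\Lambda_0$. The *refined SCKF* replaces $\hat S$ in Step 4 by the first component of

$$\hat\beta^+=\hat\beta-[\partial_\beta f(\hat\beta,\hat\vartheta)]^\dagger f(\hat\beta,\hat\vartheta).\tag{12}$$

This pseudoinverse uses the inner product $\hat{\mathcal F}$ on the domain and the Frobenius inner product on the range, and it discards singular values below $N^{-1/4}$. The update is one step of constrained likelihood scoring in the manner of Aitchison and Silvey [13].

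## 4 Data Informativity Analysis

Replacing $\hat U$ by $\hat UO$, with $O$ orthogonal, changes the output of neither filter. All statements about $\hat\vartheta$ and $\hat S$ are made after a suitable such replacement, with the fixed basis $S$ chosen in Appendix 8.2.

**Proposition 1.** *Under Assumptions 1 and 2, there is a constant $c$ with the following property. If $t\ge1$ and $c\sqrt{t/T}\le\tau\le1/c$, then with probability at least $1-e^{-t}$, Steps 1 and 2 return a model of order $d$ with $\|\hat\vartheta-\vartheta\|\le c\sqrt{t/T}$.*

The next result reduces Step 3 to a regression with exact regressors and independent samples. Let $s_i$ stack $(x_{k_i},z_{k_i},\mu_{k_i})$, let $\hat s_i$ stack $(x_{k_i},\hat z_{k_i},\hat\mu_{k_i})$, and define

$$\hat{\mathbf M}=\frac1N\sum_{i=1}^N\hat s_i\hat s_i^\top,\qquad \epsilon=\sqrt{t/T}+\rho^L\sqrt{t/N}.\tag{13}$$

**Proposition 2.** *On an enlarged probability space there are independent copies $s_1^\circ,\dots,s_N^\circ$ of $s_1$, with sample second moment $\mathbf M^\circ$, for which the following holds. Under the conditions of Proposition 1 and $\epsilon\le1$, with probability at least $1-e^{-t}$, the conclusion of Proposition 1 holds together with*

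$$\|\hat{\mathbf M}-\mathbf M^\circ\|\le c(1+t/N)\epsilon,\qquad\|\mathbf M^\circ\|\le c(1+t/N).$$

The two propositions are proved in Appendices 8.2 and 8.3. From now on, $\delta\in(0,1)$ and $\tau=(\log(3/\delta)/T)^{1/4}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and put $t=\log(3/\delta)$. There is $\epsilon_0>0$, depending only on the system, $F$, and $\Psi$, such that the following holds when $N\ge16(n+t)$ and $\epsilon\le\epsilon_0$. With probability at least $1-\delta$, all steps of Algorithm 1 are defined, its recursions are stable, and*

$$\|\hat\vartheta-\vartheta\|\le c\epsilon,\qquad\|V^{-1/2}(\hat S-S)Z^{1/2}\|\le\sqrt{24(n+t)/N}+c\epsilon.\tag{14}$$

See Appendix 8.4 for the proof. The only system-dependent requirement is $\epsilon\le\epsilon_0$. It can be met by spacing the state samples further apart, without taking more of them.

## 5 SCKF Performance Evaluation

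We first give the finite-sample bound that replaces [1, Theorem 3].

**Theorem 2.** *Suppose Assumptions 1–3 hold, and put $t=\log(3/\delta)$. If $N\ge16(n+t)$ and $\epsilon\le\epsilon_0$, then with probability at least $1-\delta$ the SCKF satisfies*

$$0\preceq P_{e,\infty}-P\preceq25\,\alpha\,\frac{n+t}{N}\,V+c\,t\Big(\frac1T+\frac{\rho^{2L}}N\Big)I.\tag{15}$$

*Here $V\preceq P$ always, and $V=P_s$ if $d=n$. In particular, each of the following holds with probability at least $1-\delta$.*

*(a) For every sampling schedule with $N\ge ct$, we have $\|P_{e,\infty}-P\|\le ct/N$.*

*(b) There is $L_0$, independent of $N$ and $\delta$, such that for $L\ge L_0$ and $N\ge16(n+t)$,*

$$P_{e,\infty}-P\preceq26\,\alpha\,\frac{n+\log(3/\delta)}{N}\,V.\tag{16}$$

The proof is in Appendix 8.5.

**Remark 2.** To guarantee $P_{e,\infty}\preceq(1+\varepsilon)P$ with $\varepsilon\le1$, the bound of [1] asks for a system-dependent multiple of $\varepsilon^{-2}$ state samples. By (16), $26\alpha(n+\log(3/\delta))/\varepsilon$ samples suffice. The conditioning of the system, its stability margin, and the dimensions $m$ and $p$ still matter, but only through the spacing $L_0$.

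The remaining results concern slow sampling, that is, $L\to\infty$ with $\delta$ fixed. The lower bounds cover all filters, including nonlinear ones and those that keep learning from the online outputs. For a fixed weight $\Theta\succ0$, we measure any filter by

$$\mathcal E=\limsup_{k\to\infty}\operatorname{tr}\big[\Theta(P_{e,k}-P)\big],$$

where $P$ belongs to the system that generates the data.

Let $\mathcal G$ be an $n\times n$ standard Gaussian matrix. Let $W_q$ be an independent $n\times n$ Wishart matrix with $q\ge n$ degrees of freedom and identity scale. Define

$$\mathcal X_q=P_s^{1/2}\mathcal GW_q^{-1}\mathcal G^\top P_s^{1/2},\qquad\text{so that}\qquad\mathbb E\mathcal X_q=\frac{n}{q-n-1}P_s\quad(q\ge n+2).$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $d=n$, and the online trajectory is matched. Fix $N\ge2n$.*

*(a) As $L\to\infty$, the SCKF satisfies $P_{e,\infty}-P\Rightarrow\mathcal X_{N-n}$.*

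*(b) Let $Q$ be unknown, $(A,B)$ controllable, and $\Psi=\sigma^2I$. For any filters, any neighborhood $\mathcal U$ of $\theta$, and any $s\ge0$,*

$$\liminf_{\sigma\to\infty}\ \liminf_{L\to\infty}\ \sup_{\theta'\in\mathcal U}\mathbb P_{\theta'}(\mathcal E>s)\ge\mathbb P\big(\operatorname{tr}[\Theta\mathcal X_N]>s\big).$$

The proof is in Appendix 8.6. In the regime of part (b), the SCKF with $N+n$ state samples is therefore at least as good, in the minimax sense, as any filter with $N$. The last step of that proof is the classical minimax argument for regression with a random design; see [14].

We now determine the optimal constant at every excitation level and in both models. Let $\mathcal T$ be the linear space of pairs $(E,\Delta)$ of $n\times n$ matrices with $\Delta=\Delta^\top$ and $\Delta C^\top=0$. When $Q$ is known, impose also

$$EQ+QE^\top+\Delta-A\Delta A^\top=0.$$

These pairs describe changes of the system that leave the input-output law unchanged. On $\mathcal T$ define

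$$\mathcal J(E,\Delta)=\operatorname{tr}\Big[P_s^{-1}\big(E(\Pi-P)E^\top+(EP+\Delta)\Omega(EP+\Delta)^\top\big)\Big]+\tfrac12\operatorname{tr}\big[(P_s^{-1}\dot V)^2\big],\tag{17}$$

$$\dot V=EP_s+P_sE^\top+\Delta-\Delta\Omega P-P\Omega\Delta.$$

This form is positive definite when $d=n$. Let $(E_*,\Delta_*)$ be the Gaussian element of $\mathcal T$ with density proportional to $e^{-\mathcal J/2}$, and put

$$\mathcal Y=E_*(\Pi-P)E_*^\top,\qquad\Gamma=\mathbb E\mathcal Y.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $d=n$, and the online trajectory is matched. Let $N\to\infty$ and $L\to\infty$ at arbitrary relative rates. In each of the two models the following holds.*

*(a) The normalized gap $N(P_{e,\infty}-P)$ converges in distribution to $P_s^{1/2}\mathcal G\mathcal G^\top P_s^{1/2}$ for the SCKF, and to $\mathcal Y$ for the refined SCKF. The limits are the same along any sequence of systems in the model within distance $\mathcal O(N^{-1/2})$ of $\theta$.*

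*(b) For any filters and any nonnegative, nondecreasing, lower semicontinuous function $\ell$,*

$$\lim_{b\to\infty}\ \liminf_{N,L\to\infty}\ \sup_{\|\theta'-\theta\|\le b/\sqrt N}\mathbb E_{\theta'}\,\ell(N\mathcal E)\ge\mathbb E\,\ell\big(\operatorname{tr}[\Theta\mathcal Y]\big),$$

*where $\theta'$ ranges over the model. The refined SCKF attains equality whenever $\ell$ is also bounded and continuous.*

Thus $\Gamma$ is the optimal constant in front of $1/N$. It obeys simple bounds.

**Corollary 1.** *Under the conditions of Theorem 4, let $\eta=\lambda_{\max}(\Pi^{-1}P)<1$. If $Q$ is unknown, then*

$$\frac{1-\eta}{1+\eta}\,nP_s\preceq\Gamma\preceq nP_s.$$

*If $Q$ is known, then $\Gamma\preceq nP_s$ and*

$$\frac{1-\eta}{1+\eta}\binom n2\le\operatorname{tr}[P_s^{-1}\Gamma]\le\binom n2+\binom{n-\operatorname{rank}C+1}{2}.$$

Theorem 4 and Corollary 1 are proved in Appendices 8.7 and 8.8.

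**Remark 3.** For $n\ge2$, the variable $\operatorname{tr}[\Theta\mathcal Y]$ is a nonzero Gaussian quadratic form in both models, so its $(1-\delta)$-quantile grows like $\log(1/\delta)$. Hence the order $\log(1/\delta)/N$ cannot be improved, however many input-output samples are available. For $n=1$ with $Q$ known, $\Gamma=0$ and the refined gap is $o_P(1/N)$.

## 6 Examples

The first example shows that a sharper analysis of the RDKF could not yield (16). Let $n=m=p=1$, $A=F=0$, $B=Q=R=\Psi=1$, and $C=\gamma>0$, with a matched online trajectory. Then $\Pi=2$ and $P=P_s=1/(1+\gamma^2)$. Let $N,L\to\infty$, and let $\zeta\sim\mathcal N(0,1)$. By Theorem 4, the normalized gap tends to $P\zeta^2$ for the SCKF, and to zero for the refined SCKF with known $Q$.

With window length one, the estimates of [1] are $C_\sharp=\gamma+\delta_1$ and $B_\sharp=(\gamma+\delta_2)/C_\sharp$. Here $\delta_1$ and $\delta_2$ are least-squares errors, and $\sqrt N(\delta_1,\delta_2)$ tends to a pair of independent centered Gaussians with variances $1/2$ and $1+\gamma^2$. For the Kalman filter built on these estimates, the coefficient of $u_k$ in $\hat x_{k+1}-x_{k+1}$ is

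$$(\delta_2-\delta_1)/\gamma-K\delta_2+o_P(N^{-1/2}).$$

The error of the true Kalman filter does not involve $u_k$, so the gap is at least the square of this coefficient. For fixed tuning parameters, the robust corrections of the RDKF only shift the mean of the limiting Gaussian. Its normalized gap is therefore asymptotically at least $\zeta^2/(2\gamma^2)$ in the stochastic order. This is unbounded as $\gamma\to0$, although $P\le1$.

The second example is the reactor model in [1, Section 6]. Its state matrix has an eigenvalue near $1.73$, so it violates the stability assumption of [1]. The feedback $F=-8$ gives closed-loop eigenvalues near $0.75$ and $-0.44$, and the model is observable and controllable. Theorems 1–4 thus apply to data collected under this feedback. With $N=100$, the limit in Theorem 3(a) has mean $2P_s/95\preceq0.022P$.

## 7 Conclusion

The gap between a data-driven filter and the Kalman filter has been reduced from $\mathcal O(1/\sqrt N)$ to $\mathcal O(1/N)$. Under slow sampling, the state sample complexity is linear in the system order with a numerical constant, and the exact optimal constant has been identified and attained. The optimality results assume $\Pi\succ P$, a matched online trajectory, and $L\to\infty$. They concern limiting distributions, and convergence of the moments of the gap is not claimed. The optimal constant at a fixed spacing and the smallest possible $L_0$ remain to be determined.

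## 8 Appendix

### 8.1 Proof of Lemma 1

Extend the stationary trajectory to $k\in\mathbb Z$. The Kalman estimate $x_k^*$ is the conditional mean of $x_k$ given $\{y_j,r_j:j\le k\}$. Put $G=\Pi C^\top$. The closed-loop equation is

$$x_{k+1}=A_Fx_k+Br_k+BF\nu_k+\omega_k.$$

It gives $\mathbb E\{x_{k+1}y_k^\top\}=A_FG+BFR$ and $\mathbb E\{x_{k+1}r_k^\top\}=B\Psi$. Hence

$$\mathbb E\big\{x_{k+j}[r_{k-1}^\top\Psi^{-1},\ \bar y_k^\top]\big\}=A_F^j[B,G],\qquad j\ge0.\tag{18}$$

A vector $v$ lies in the kernel of $\Pi-P$ exactly when $v^\top x_k$ is uncorrelated with all $r_j$ and $\bar y_j$, $j\le k$. By (18), the range $\mathcal R$ of $\Pi-P$ is therefore the controllable subspace of $(A_F,[B,G])$. In particular $d\ge1$, and $d=n$ if $(A,B)$ is controllable.

The space $\mathcal R$ contains the range of $B$, so it is invariant under $A=A_F-BFC$. The innovation $e_{k+1}$ is nondegenerate and $Ke_{k+1}=x_{k+1}^*-Ax_k^*-Bu_k\in\mathcal R$, so $\mathcal R$ also contains the range of $K$. This proves (4) and $x_k^*=Sz_k$. The recursions (5) and (6) are stable, because their matrices represent the restriction of $\Phi$ to $\mathcal R$ and the transpose of the restriction of $A_c$.

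The error $\tilde x_k=x_k-x_k^*$ satisfies

$$\tilde x_{k+1}=\Phi\tilde x_k+(I-KC)\omega_k-K\nu_{k+1},\qquad e_{k+1}=CA\tilde x_k+C\omega_k+\nu_{k+1}.\tag{19}$$

Thus $\mathbb E\{e_{k+1+j}\tilde x_k^\top\}=CA\Phi^jP=CA_c^jAP$. Define

$$\lambda_k=\sum_{j\ge0}(A_c^\top)^jC^\top\Sigma^{-1}e_{k+1+j}.$$

This vector has covariance $\Lambda$, and $\mu_k=S^\top\lambda_k$.

The input-output process is generated by its past up to time $k$ and the independent vectors $e_j,r_j$ with $j>k$. The error $\tilde x_k$ is independent of that past and of $r$. So the conditional mean of $x_k$ given the whole process is $x_k^*+PA^\top\lambda_k$, with error covariance $P_s$. Conditioning in addition on all other states shows that

$$P_s\succeq(Q^{-1}+A^\top Q^{-1}A+C^\top R^{-1}C)^{-1}\succ0.$$

Let $D\mu_k=\mathbb E\{\tilde x_k\mid\mu_k\}$ and $\xi_k=\tilde x_k-D\mu_k$. The pair $(\tilde x_k,\mu_k)$ is independent of $z_k$. This gives (7), the stated independence, and $P_s\preceq V\preceq P$.

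If $d=n$, then $\mu_k$ determines $\lambda_k$, so $\xi_k=\tilde x_k-PA^\top\lambda_k$ is the smoothing error. It is uncorrelated with all inputs and outputs, so the Gaussian process $\xi$ is independent of them. Finally, $\mathbb E\{\lambda_{k+j}\tilde x_k^\top\}=\Lambda A\Phi^jP$, and hence

$$\mathbb E\{\xi_{k+j}\xi_k^\top\}=\mathbb E\{\xi_{k+j}\tilde x_k^\top\}=(I-P\Omega)\Phi^jP.$$

This is (8). ∎

### 8.2 Proof of Proposition 1

We use the Hanson–Wright inequality [15]. For a standard Gaussian vector $g$, a symmetric matrix $Y$, and a numerical constant $c_0$,

$$|g^\top Yg-\operatorname{tr}Y|\le c_0\big(\|Y\|_F\sqrt t+\|Y\|t\big)\tag{20}$$

with probability at least $1-2e^{-t}$. Since $t\ge1$, any fixed number of such bounds hold jointly with probability $1-e^{-t}$ after the constant is enlarged.

All stationary processes in this paper have autocovariances of norm at most $c\rho^{|j|}$ at lag $j$. Therefore any vector stacked from their values at distinct times has covariance of norm at most $c$.

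*Sample moments.* By (18), $\mathbb E\hat M_j=CA_F^j[B,G]$. Up to a constant, each entry of $\hat M_j$ is a Gaussian quadratic form of rank at most $cT$ and norm at most $c/T$. Let $H$ and $H^+$ be the means of $\hat H$ and $\hat H^+$. With probability at least $1-e^{-t}$, (20) gives

$$\|\hat H-H\|+\|\hat H^+-H^+\|\le c\sqrt{t/T}.$$

*Step 1.* Let $\mathcal O_n$ be the observability matrix of $(C,A_F)$, which has full column rank by Assumption 1. Let $\mathcal C_n$ be the controllability matrix of $(A_F,[B,G])$, whose range is $\mathcal R$. Then $H=\mathcal O_n\mathcal C_n$ has rank $d$.

Fix an orthonormal basis $U$ of the range of $H$ and choose $S=\mathcal O_n^\dagger U$. This is a basis of $\mathcal R$ with $\mathcal O_nS=U$. Write $G=SG_0$ and $\mathcal C_n=S\mathcal C_0$, where $\mathcal C_0$ has full row rank. Then

$$H=U\mathcal C_0,\qquad H^+=U(A_0+B_0FC_0)\mathcal C_0.$$

So Step 1, applied to $(H,H^+,U)$, returns $(A_0,B_0,C_0,G_0)$.

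By Weyl's inequality, the threshold retains exactly $d$ singular values of $\hat H$. By Wedin's perturbation bound [16], $\|\hat UO-U\|\le c\|\hat H-H\|$ for some orthogonal $O$. Replace $\hat U$ by $\hat UO$. The formulas of Step 1 are smooth near $(H,H^+,U)$, so their errors are at most $c\sqrt{t/T}$.

*Step 2.* The one-step predictor $x_k^-=x_k^*-Ke_k$ obeys

$$x_{k+1}^-=A_Fx_k^-+Br_k+(AK+BF)e_k,$$

where the three terms on the right are independent. It takes values in $\mathcal R$, so its covariance is $\Pi-\bar P=SX_0S^\top$ for some $X_0$. With exact data and $X=X_0$, we get

$$\Sigma_X=\Sigma,\qquad(G_0-X_0C_0^\top)\Sigma^{-1}=K_0,\qquad J_X=A_0K_0+B_0F.$$

Thus $X_0$ solves (9), and its closed-loop matrix $A_{c,0}=A_0-A_0K_0C_0$ is stable.

Write $\mathrm{Ric}(X)$ for the right side of (9). Expanding gives

$$\mathrm{Ric}(X_1)-\mathrm{Ric}(X_2)=(\hat A_F-J_{X_1}\hat C)(X_1-X_2)(\hat A_F-J_{X_2}\hat C)^\top.$$

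Hence there is at most one stabilizing solution. The same identity shows that, with exact data, the derivative of $X-\mathrm{Ric}(X)$ at $X_0$ is the invertible map $Y\mapsto Y-A_{c,0}YA_{c,0}^\top$. By the implicit function theorem, the stabilizing solution exists and is smooth near the exact data. The claim follows. ∎

### 8.3 Proof of Proposition 2

Let $\mathbf M=N^{-1}\sum_is_is_i^\top$.

*Estimated regressors.* Work on the event of Proposition 1, and put $\epsilon_1=\sqrt{t/T}$. Since $\epsilon_1$ is small, the $j$th powers of the matrices of the estimated recursions have norm at most $c\rho^j$. Let $a_j=\|(z_j,\mu_{j+1},u_j,y_{j+1})\|$. Subtracting the exact recursions from the estimated ones gives

$$\|\hat z_k-z_k\|\le c\rho^k\|z_0\|+c\epsilon_1\sum_{j=0}^{k-1}\rho^{k-j}a_j,$$

$$\|\hat\mu_k-\mu_k\|\le c\rho^{T-k}\|\mu_T\|+c\sum_{l=k}^{T-1}\rho^{l-k}\big(\|\hat z_l-z_l\|+\epsilon_1a_l\big).$$

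Since $\sum_{l\ge\max(k,j)}\rho^{l-k}\rho^{l-j}\le c\rho^{|k-j|}$, we obtain

$$\|\hat s_i-s_i\|\le c\rho^{k_i}\|z_0\|+c\rho^{T-k_i}\|\mu_T\|+c\epsilon_1\sum_{j=0}^{T-1}\rho^{|k_i-j|}a_j.$$

Put $\pi_j=\sum_i\rho^{|k_i-j|}$, so that $\pi_j\le c$ and $\sum_j\pi_j\le cN$. By the Cauchy–Schwarz inequality,

$$\frac1N\sum_i\|\hat s_i-s_i\|^2\le\frac{c\rho^{2L}}N\big(\|z_0\|^2+\|\mu_T\|^2\big)+\frac{c\epsilon_1^2}N\sum_j\pi_ja_j^2.$$

Both $N^{-1}\sum_j\pi_ja_j^2$ and $N^{-1}\sum_i\|s_i\|^2$ are nonnegative Gaussian quadratic forms of trace at most $c$ and norm at most $c/N$. By (20), both are at most $c(1+t/N)$, and also $\|z_0\|^2+\|\mu_T\|^2\le ct$. The last display is then at most $c(1+t/N)\epsilon^2$. Another application of Cauchy–Schwarz yields

$$\|\hat{\mathbf M}-\mathbf M\|\le c(1+t/N)\epsilon.$$

*Dependence between samples.* The covariance $\mathbf M_0$ of $s_1$ is positive definite by Lemma 1. Let $g$ stack the vectors $\mathbf M_0^{-1/2}s_i$, and let $\mathbf R$ be its covariance. The diagonal blocks of $\mathbf R$ are identities, and

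$$\|\mathbf R^{1/2}-I\|\le\|\mathbf R-I\|\le c\sum_{j\ge1}\rho^{jL}\le c\rho^L.$$

On an enlarged space, write $g=\mathbf R^{1/2}g^\circ$ with $g^\circ$ standard Gaussian, and set $s_i^\circ=\mathbf M_0^{1/2}g_i^\circ$. Each entry of $\mathbf M-\mathbf M^\circ$ has the form

$$N^{-1}(g^\circ)^\top\big[\mathbf R^{1/2}(I_N\otimes Y)\mathbf R^{1/2}-I_N\otimes Y\big]g^\circ$$

for a fixed symmetric $Y$. This form has mean zero, rank at most $3nN$, and norm at most $c\rho^L/N$. By (20),

$$\|\mathbf M-\mathbf M^\circ\|\le c\rho^L\big(\sqrt{t/N}+t/N\big)\le c(1+t/N)\epsilon.$$

Adding the two bounds gives the first claim. The second follows from $\|\mathbf M\|\le c(1+t/N)$. ∎

### 8.4 Proof of Theorem 1

Let $S^\circ$ be the estimate of Step 3 computed from $s_1^\circ,\dots,s_N^\circ$. Let $\mathbf Z$, $\mathbf U$, and $\mathbf N$ have the columns $Z^{-1/2}z_i^\circ$, $\Lambda_0^{-1/2}\mu_i^\circ$, and $V^{-1/2}\xi_i^\circ$. By Lemma 1, these are independent standard Gaussian matrices.

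Let $\mathbf O$ be the orthogonal projector onto the kernel of $\mathbf U$, and put $W=\mathbf Z\mathbf O\mathbf Z^\top$. For $N\ge2d$, eliminating $D$ from the normal equations gives

$$V^{-1/2}(S^\circ-S)Z^{1/2}=\mathcal GW^{-1/2},\qquad\mathcal G=\mathbf N\mathbf O\mathbf Z^\top W^{-1/2}.\tag{21}$$

The matrix $W$ is Wishart with $N-d$ degrees of freedom. The columns of $\mathbf O\mathbf Z^\top W^{-1/2}$ are orthonormal, so $\mathcal G$ is an $n\times d$ standard Gaussian matrix independent of $W$.

For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds

$$\sigma_{\max}\le\sqrt a+\sqrt b+\sqrt{2t},\qquad\sigma_{\min}\ge\sqrt a-\sqrt b-\sqrt{2t}$$

fails with probability at most $e^{-t}$ [17, Theorem II.13]. Hence, outside an event of probability $2e^{-t}$,

$$\|\mathcal G\|^2\le(2\sqrt n+\sqrt{2t})^2\le6(n+t),\qquad\sigma_{\min}\big([\mathbf Z^\top,\mathbf U^\top]\big)\ge\sqrt N-2\sqrt{n+t}\ge\tfrac12\sqrt N.$$

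The matrix $W$ is a Schur complement of the Gram matrix of $[\mathbf Z^\top,\mathbf U^\top]$, so $W\succeq(N/4)I$. Thus $\|\mathcal GW^{-1/2}\|^2\le24(n+t)/N$.

Intersect with the event of Proposition 2. The total failure probability is at most $3e^{-t}=\delta$. On the intersection, $\|\mathbf M^\circ\|\le c$, the regressor block of $\mathbf M^\circ$ is at least $I/c$, and $\|\hat{\mathbf M}-\mathbf M^\circ\|\le c\epsilon$. Near such matrices, the least-squares solution is a Lipschitz function of the second-moment matrix. For small $\epsilon_0$, it follows that $\hat S$ is defined and $\|\hat S-S^\circ\|\le c\epsilon$. This proves (14). Stability was shown in Appendix 8.3. ∎

### 8.5 Proof of Theorem 2

Let $z_k$ now solve (5) along the online trajectory, with the exact $\vartheta$ and $z_0=0$. By (4), $Sz_k$ is the steady-state Kalman estimate. Its error follows the input-free recursion (19), so the second moment of that error tends to $P$. In particular, $\sup_k\mathbb E\|z_k\|^2\le c$. Since $Z\succ0$, the number $\alpha$ is finite, and every limit point $Z_\infty$ of $\mathbb E\{z_kz_k^\top\}$ satisfies $Z_\infty\preceq\alpha Z$.

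Let $x_k^*$ be the conditional mean of $x_k$ given the exogenous signal and the online outputs up to time $k$. It is produced by the time-varying Kalman filter, whose error covariance $P_k$ tends to $P$ [2]. By orthogonality, every estimate satisfies

$$P_{e,k}=P_k+\mathbb E\{(\hat x_k-x_k^*)(\hat x_k-x_k^*)^\top\mid\mathcal D\}.$$

Thus $P_{e,\infty}\succeq P$. Applied to the estimate $Sz_k$, the identity shows that $Sz_k-x_k^*\to0$ in mean square.

For the SCKF, write

$$\hat x_k-Sz_k=(\hat S-S)z_k+\hat S(\hat z_k-z_k).$$

When $\hat\vartheta$ is close to $\vartheta$, the difference $\hat z_k-z_k$ follows a uniformly stable recursion. Its forcing term has conditional root-mean-square norm at most $c\|\hat\vartheta-\vartheta\|$. Pass to a subsequence along which both $P_{e,k}$ and $\mathbb E\{z_kz_k^\top\}$ converge. The triangle inequality then gives, for every unit vector $v$,

$$\Big|\sqrt{v^\top(P_{e,\infty}-P)v}-\sqrt{v^\top(\hat S-S)Z_\infty(\hat S-S)^\top v}\Big|\le c\|\hat S\|\,\|\hat\vartheta-\vartheta\|.\tag{22}$$

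This holds for any matrix $\hat S$ computed from $\mathcal D$, and $Z_\infty=Z$ in the matched case.

On the event of Theorem 1, (14) and (22) give

$$\sqrt{v^\top(P_{e,\infty}-P)v}\le\sqrt{24\alpha\,\frac{n+t}{N}\,v^\top Vv}+c\epsilon.$$

Squaring with $(a+b)^2\le\frac{25}{24}a^2+25b^2$ proves (15).

Since $T\ge NL$, we have $\epsilon^2\le2(t/N)(L^{-1}+\rho^{2L})$. For every $L$ this is at most $4t/N$, which gives (a). For (b), recall that $t/N\le1/16$. We can therefore choose $L_0$, independently of $N$ and $t$, so that for $L\ge L_0$ we have $\epsilon\le\epsilon_0$ and the last term of (15) is at most $(t/N)V$. ∎

### 8.6 Proof of Theorem 3

*Part (a).* For every fixed $t$, the conditions of Proposition 2 hold for large $L$. Hence $\hat\vartheta\to\vartheta$ and $\hat{\mathbf M}-\mathbf M^\circ\to0$ in probability. The law of $\mathbf M^\circ$ does not depend on $L$, and its regressor block is almost surely nonsingular. So $\hat S-S^\circ\to0$ in probability, and (21) and (22) give the claim.

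The lower bounds here and in Theorem 4 use the following reduction. Write $I_E=I+E$.

**Lemma 2.** *Let $d=n$ and let the online trajectory be matched. For invertible $I_E$ and small symmetric $\Delta$ with $\Delta C^\top=0$, define*

$$\theta(E,\Delta)=\big(I_EAI_E^{-1},\ I_EB,\ CI_E^{-1},\ I_E(Q+\Delta-A\Delta A^\top)I_E^\top\big).$$

*These systems share the same $\vartheta$ and the same input-output law, with $S$ replaced by $I_ES$ and $P$ by $I_E(P+\Delta)I_E^\top$. For every filter there is a function $\tilde S$ of the prior data such that, under each of these systems,*

$$\mathcal E\ge\operatorname{tr}\big[\Theta(\tilde S-I_ES)Z(\tilde S-I_ES)^\top\big].\tag{23}$$

*Proof.* For $E=0$, the matrices $\bar P+\Delta$ and $P+\Delta$ solve (2) with the same $K$ and $\Sigma$. This solution is stabilizing because $K$ is unchanged. The factor $I_E$ is a change of coordinates. The stationary input-output law is determined by $\vartheta$, $F$, and $\Psi$, which proves the first claim.

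Let $z_k$ be the stationary solution of (5) along the online trajectory. By orthogonality, the gap at time $k$ is the conditional second moment of $\hat x_k-I_ESz_k$. The matrix

$$\tilde S_k=\mathbb E\{\hat x_kz_k^\top\mid\mathcal D\}Z^{-1}$$

is the same function of $\mathcal D$ under all these systems. (Set it to zero if $\hat x_k$ is not square integrable, in which case the error is infinite.) Projecting on $z_k$ shows that the gap at time $k$ is at least $(\tilde S_k-I_ES)Z(\tilde S_k-I_ES)^\top$.

If the sequence $\tilde S_k$ is unbounded, then $\mathcal E=\infty$ and we take $\tilde S=0$. Otherwise we take its lexicographically smallest limit point. ∎

*Part (b).* Choose the basis $S=(\Pi-P)^{1/2}$, so that $Z=I$. Controllability gives $\|S^{-1}\|\to0$ as $\sigma\to\infty$, while $P$ and $P_s$ do not depend on $\sigma$.

Fix $b>0$. Draw a matrix $Y$ with independent $\mathcal N(0,b^2P_s)$ columns, and use the system $\theta(E,0)$ with $E=YS^{-1}$. Then $I_ES=S+Y$, and the system lies in $\mathcal U$ with probability tending to one.

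Reveal the whole prior input-output process, whose law does not depend on $Y$. Observing the states is then equivalent to observing

$$x_{k_i}-Sz_{k_i}-D\mu_{k_i}=Yz_{k_i}+ED\mu_{k_i}+I_E\xi_{k_i},\qquad i=1,\dots,N.$$

Compare this with the ideal observations $Yz_{k_i}+\xi_i^\circ$, where the $\xi_i^\circ\sim\mathcal N(0,P_s)$ are independent. Given $Y$ and the input-output process, both are Gaussian vectors of the fixed dimension $nN$. The difference of their means tends to zero in probability, because $E\to0$ and $D\mu_k$ has the fixed covariance $P-P_s$. By (8), both covariances tend to $I_N\otimes P_s$. By dominated convergence, the total variation distance between the two joint laws, including $Y$, tends to zero as $L,\sigma\to\infty$.

In the ideal model, the posterior law of $Y$ is that of its posterior mean plus

$$P_s^{1/2}\mathcal G\Big(\sum_iz_{k_i}z_{k_i}^\top+b^{-2}I\Big)^{-1/2}.$$

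Anderson's inequality [18] states that translating a symmetric convex set cannot increase its centered Gaussian measure. So the posterior probability that the right side of (23) exceeds $s$ is smallest when $\tilde S-S$ is the posterior mean. Moreover, $\sum_iz_{k_i}z_{k_i}^\top\Rightarrow W_N$ as $L\to\infty$. The left side of the claimed inequality is therefore at least

$$\mathbb P\Big(\operatorname{tr}\big[\Theta P_s^{1/2}\mathcal G(W_N+b^{-2}I)^{-1}\mathcal G^\top P_s^{1/2}\big]>s\Big).$$

Letting $b\to\infty$ completes the proof. ∎

### 8.7 Proof of Theorem 4

*The constraint.* Introduce smooth local coordinates $(E,\Delta,\Upsilon)$, with $\Delta$ symmetric, for triples $\beta'=(S',D',V')$ near $\beta$:

$$S'=I_ES,\qquad P_{\beta'}=I_E(P+\Delta)I_E^\top,\qquad D'S^\top=I_E\big((P+\Delta)A^\top+\Upsilon\big).$$

Substituting in (10) and using (2) gives

$$f(\beta',\vartheta)=\big(I_E\Upsilon I_E^\top,\ \ I_E\Delta C^\top,\ \ I_E(Q+\Delta-A\Delta A^\top)I_E^\top-Q\big).$$

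So the kernel of $f'=\partial_\beta f(\beta,\vartheta)$ is given by $\Upsilon=0$ and $(E,\Delta)\in\mathcal T$. Along this kernel,

$$\dot S=ES,\qquad\dot DS^\top=(EP+\Delta)A^\top,$$

and differentiating $V'=P_{\beta'}-D'\Lambda_0D'^\top$ gives the matrix $\dot V$ in (17). Since $SZS^\top=\Pi-P$ and $\Lambda_0=S^\top\Lambda S$, the restriction of $\mathcal F$ to the kernel is $\mathcal J$. In particular, $\mathcal J$ is positive definite.

*Part (a).* For each fixed $t$, we have $\epsilon=o(N^{-1/2})$. Let $\beta^\circ$ be the estimate computed from the independent samples. Proposition 2 gives

$$\hat\vartheta-\vartheta=o_P(N^{-1/2}),\qquad\hat\beta-\beta^\circ=o_P(N^{-1/2}).$$

By the central limit theorem for independent Gaussian regression, $\sqrt N(\beta^\circ-\beta)$ tends to the Gaussian law with density proportional to $e^{-\mathcal F/2}$. The same holds for $\sqrt N(\hat\beta-\beta)$. The $S$-component of this law is $P_s^{1/2}\mathcal GZ^{-1/2}$, and (22) gives the limit for the SCKF.

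The Jacobian in (12) and the form $\hat{\mathcal F}$ are within $\mathcal O_P(N^{-1/2})$ of $f'$ and $\mathcal F$. With probability tending to one, the threshold $N^{-1/4}$ therefore retains exactly $\operatorname{rank}f'$ singular values. Hence the truncated pseudoinverse converges in probability to $f'^\dagger$. Since $f(\hat\beta,\hat\vartheta)=f'(\hat\beta-\beta)+o_P(N^{-1/2})$,

$$\sqrt N(\hat\beta^+-\beta)=(I-f'^\dagger f')\sqrt N(\hat\beta-\beta)+o_P(1).$$

The operator $I-f'^\dagger f'$ is the $\mathcal F$-orthogonal projector onto the kernel. The limit is therefore the Gaussian law on the kernel with density proportional to $e^{-\mathcal J/2}$. Its $S$-component is $E_*S$, and (22) gives the limit $\mathcal Y$.

Because $d=n$, the matrix $H$ has constant rank near $\theta$. Hence $U,S,\vartheta,\beta$ can be chosen smoothly in the system. The constants in Propositions 1 and 2 and in (22), as well as $\rho$, can then be chosen uniformly in a neighborhood of $\theta$. After whitening, the law of $\beta^\circ-\beta$ does not depend on the system, and $f$ vanishes at the parameters of every system in the model. So the same argument applies along sequences $\theta+\mathcal O(N^{-1/2})$.

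*Part (b).* The statement about equality follows from (a), applied to systems that nearly attain the supremum.

For the inequality, choose a smooth map $h\mapsto(E(h),\Delta(h))=h+\mathcal O(\|h\|^2)$, defined near zero in $\mathcal T$, such that $\theta(E(h),\Delta(h))$ belongs to the model. If $Q$ is unknown, take the identity. If $Q$ is known, such a map exists by the implicit function theorem, because $E\mapsto EQ+QE^\top$ maps onto the symmetric matrices.

Let $\mathbb P_{N,h}$ be the law, at parameter $h/\sqrt N$, of the sampled states together with the whole prior input-output process. The law of that process does not depend on $h$. Given the process, the stacked states $\mathbf x$ have a Gaussian law $\mathcal N(\mathbf m_h,\mathbf V_h)$.

By (8) and Lemma 2, the block of $\mathbf V_h$ at lag $j$ has the form $Y_1\Phi^jY_2$, where $Y_1$ and $Y_2$ are smooth in $h/\sqrt N$ and do not depend on $j$. Consequently, in spectral norm,

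$$\mathbf V_0=I_N\otimes P_s+o(1),\qquad\sqrt N(\mathbf V_h-\mathbf V_0)=I_N\otimes\dot V+o(1),$$

where dots denote derivatives in the direction $h$. Put

$$g=\mathbf V_0^{-1/2}(\mathbf x-\mathbf m_0),\qquad a=\mathbf V_0^{-1/2}(\mathbf m_h-\mathbf m_0),\qquad\mathbf B=\mathbf V_0^{-1/2}\mathbf V_h\mathbf V_0^{-1/2}-I.$$

Under $\mathbb P_{N,0}$, the vector $g$ is standard Gaussian and independent of the input-output process. Also $\|a\|=\mathcal O_P(1)$, $\|\mathbf B\|=\mathcal O(N^{-1/2})$, and $\|\mathbf B\|_F=\mathcal O(1)$. Expanding $\log\det(I+\mathbf B)$ and $(I+\mathbf B)^{-1}$ to second order gives

$$\log\frac{d\mathbb P_{N,h}}{d\mathbb P_{N,0}}=a^\top g+\tfrac12(g^\top\mathbf Bg-\operatorname{tr}\mathbf B)-\tfrac12\big(\|a\|^2+\tfrac12\|\mathbf B\|_F^2\big)+o_P(1).$$

Replace $a$ by the stack of the vectors $N^{-1/2}P_s^{-1/2}(\dot Sz_{k_i}+\dot D\mu_{k_i})$, and replace $\mathbf B$ by $N^{-1/2}I_N\otimes P_s^{-1/2}\dot VP_s^{-1/2}$. These replacements change $a$ by $o_P(1)$ in Euclidean norm and $\mathbf B$ by $o(1)$ in Frobenius norm, so the expansion remains valid.

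Its first two terms now form a linear function $\Xi_N(h)$ of $h$. Given the input-output process, $\Xi_N(h)$ is a sum of $N$ independent centered terms whose fourth moments sum to $\mathcal O_P(1/N)$. Its conditional variance is $\|a\|^2+\frac12\|\mathbf B\|_F^2$. By (20), the sample second moments of $(z_{k_i},\mu_{k_i})$ converge to their means, so this variance tends to $\mathcal J(h)$ in probability. Lyapunov's central limit theorem yields

$$\log\frac{d\mathbb P_{N,h}}{d\mathbb P_{N,0}}=\Xi_N(h)-\tfrac12\mathcal J(h)+o_P(1),\qquad\Xi_N(h)\Rightarrow\mathcal N(0,\mathcal J(h)).\tag{24}$$

We now use the Hájek–Le Cam local asymptotic minimax theorem [19, Theorem 3.11.5]. Suppose (24) holds, and let $\kappa_N$ be a parameter with $\sqrt N(\kappa_N(h)-\kappa_N(0))\to\dot\kappa h$ for a linear map $\dot\kappa$. Let $w\ge0$ have closed, convex, symmetric sublevel sets. The theorem states that all estimators $\tilde\kappa_N$ satisfy

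$$\sup_{\mathcal I\subset\mathcal T\text{ finite}}\ \liminf_N\ \max_{h\in\mathcal I}\ \mathbb E_{N,h}\,w\big(\sqrt N(\tilde\kappa_N-\kappa_N(h))\big)\ge\mathbb E\,w(\dot\kappa h_*),$$

where $h_*$ has density proportional to $e^{-\mathcal J/2}$.

Take $\kappa_N(h)=(I+E(h/\sqrt N))S$, $\tilde\kappa_N=\tilde S$, and $w(Y)=\ell(\operatorname{tr}[\Theta YZY^\top])$. Then $\dot\kappa h_*=E_*S$. The systems indexed by a finite set $\mathcal I$ lie within $b/\sqrt N$ of $\theta$ for some $b$. Together with (23), this proves (b). ∎

### 8.8 Proof of Corollary 1

Let $q(E)=\operatorname{tr}[P_s^{-1}E(\Pi-P)E^\top]$. By (17), $\mathcal J(E,\Delta)\ge q(E)$.

For $\Delta=0$, put $\tilde E=P_s^{-1/2}EP_s^{1/2}$. The last term of (17) is then

$$\tfrac12\|\tilde E+\tilde E^\top\|_F^2\le2\operatorname{tr}[P_s^{-1}EP_sE^\top].$$

Using $P\Omega P=P-P_s$ and $P_s\preceq P\preceq\eta\Pi$, we get

$$\mathcal J(E,0)\le\operatorname{tr}\big[P_s^{-1}E(\Pi+P_s)E^\top\big]\le\frac{1+\eta}{1-\eta}\,q(E).$$

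Let $\mathcal T_0=\{E:(E,0)\in\mathcal T\}$, and let $\mathcal T_1$ be the set of first components of elements of $\mathcal T$. For any linear functional $l$, the variance of $l(E_*)$ is the supremum of $l(E)^2$ over the elements of $\mathcal T$ with $\mathcal J\le1$. Work in the inner product defined by $q$. The covariance operator of $E_*$ is then at most the projector onto $\mathcal T_1$, and at least $\frac{1-\eta}{1+\eta}$ times the projector onto $\mathcal T_0$.

The identity operator is the covariance of $P_s^{1/2}\mathcal G(\Pi-P)^{-1/2}$, for which the mean of $\mathcal Y$ would be $nP_s$. Hence $\Gamma\preceq nP_s$. If $Q$ is unknown, then $\mathcal T_0=\mathbb R^{n\times n}$, which gives the matrix lower bound.

Finally, $\operatorname{tr}[P_s^{-1}\Gamma]=\mathbb E\,q(E_*)$ is the trace of the covariance operator. If $Q$ is known, then

$$\dim\mathcal T_0=\binom n2,\qquad\dim\mathcal T_1\le\dim\mathcal T=\binom n2+\binom{n-\operatorname{rank}C+1}2.$$

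This gives the remaining bounds. ∎
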